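\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\VH}{\hat V_{HAJ}}

\begin{document}

\title{Inference for two-stage spatial sampling:\\ a short proof by exchanging one unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chauvet, Bouriaud and Duong (2026) studied two-stage sampling of a continuous territory with a high-entropy first stage. They showed that Horvitz--Thompson and plug-in estimators are asymptotically normal, and that the H\'ajek estimator of their variance is consistent. This paper gives a short, self-contained proof of that theorem. We run the survey twice and exchange one primary unit between the two samples. Under rejective sampling, this yields an exact identity from which the moment bounds, the variance approximation and the normal limit all follow, for both stages at once. No expansion of inclusion probabilities and no earlier central limit theorem is used. The assumptions are slightly weaker than the original ones, and the variance estimators are shown to converge at explicit rates.
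\end{abstract}

\section{Introduction}

\noindent Confidence intervals in multistage surveys require a normal limit and a consistent variance estimator. For rejective sampling in one stage, the normal limit and an approximation of the variance are due to \citet{Haj64}. Two-stage designs in finite populations were studied by \citet{Ohl89} and \citet{CV20}. Recently, \citet{CBD26}, hereafter CBD, treated spatial surveys, where the primary sampling units (PSUs) are regions and the secondary units are points. Their main theorem, stated as their Propositions 6--8, gives both properties for totals and for smooth scale-invariant functions of totals, when the first stage is rejective or close to rejective.

\medskip\noindent The proof in CBD combines nine preliminary lemmas with several substantial results. It uses H\'ajek's approximation of the joint inclusion probabilities, and the bounds on higher-order correlations that \citet{BLR12} derive from Edgeworth expansions. It also uses the normality and coupling arguments of \citet{CV20}, which build on the work of H\'ajek and Ohlsson. Another route to the single-stage limit was found by \citet{Sin26}, who cover all strongly Rayleigh designs. That route relies on the results of \citet{MS19} on zeros of generating polynomials, and its variance estimators involve joint inclusion probabilities.

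\medskip\noindent The purpose of this paper is to replace these tools by one elementary construction. Draw two independent rejective samples of size $n$, and pick a PSU at random in the first. If it also belongs to the second, exchange its two sets of measurements. Otherwise, exchange it with a random PSU that belongs to the second sample only. This operation preserves the joint law of the two surveys, and on average it removes exactly a fraction $1/n$ of the estimation error. We thus obtain an identity valid for any test function. The functions $w$ and $w^3$ give the moment bounds and the variance approximation, and $e^{\ii tw}$ gives the normal limit. Apart from standard inequalities, the only result that we quote is L\'evy's continuity theorem.

\medskip\noindent The construction is an exchangeable pair in the sense of \citet{Ste86}. Stein's method was applied to simple random sampling by \citet{GR97}, and by \citet{CF15} when the sampled values are random. The derivation of moment bounds from such a pair follows \citet{Cha07}, and the differential equation for the characteristic function follows \citet{Tik80}. \citet{RS22} group pairs of rejective samples by their intersection and symmetric difference to bound inclusion probabilities, and we use the same symmetry. Our contribution is the pair itself, which we have not found in the literature, and its use for unequal probabilities, two stages and variance estimation together.

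\section{Notation}

\noindent A territory $\mathcal F$ is divided into PSUs $u_1,\dots,u_N$ of measures $A_1,\dots,A_N$. Its total measure $A$ is fixed, so we choose the unit of area such that $A=1$. This removes the factors $A^{-2}$ from the statements of CBD. We also omit their stage subscripts $I$ and $II$.

\medskip\noindent A sample $S\subset\{1,\dots,N\}$ of fixed size $n$ is drawn from a design $p$, with membership indicators $I_i$ and inclusion probabilities $\pi_i$. We write $\Delta_{ij}=\mathrm{Cov}(I_i,I_j)$. In $u_i$, points $x_{i1},\dots,x_{in_i}$ are drawn independently from a density $f_i$. The second stage is invariant and independent between PSUs. We may therefore suppose that points are drawn in every PSU, independently of $S$. All limits are taken as $n\to\infty$.

\subsection{Estimation of a total}

\noindent The total $\tau_\rho=\int_{\mathcal F}\rho(x)\,\mathrm dx$ is estimated without bias by the Horvitz--Thompson (HT) estimator
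\[
\hat\tau_\rho=\sum_i I_i\frac{\hat\tau_{\rho i}}{\pi_i},\qquad
\hat\tau_{\rho i}=\frac1{n_i}\sum_{k=1}^{n_i}\frac{\rho(x_{ik})}{f_i(x_{ik})}.
\]
With $\tau_{\rho i}=E\hat\tau_{\rho i}$, its variance is $V(\hat\tau_\rho)=V_1+V_2+V_3$, where
\[
V_1=\sum_{i,j}\Delta_{ij}\frac{\tau_{\rho i}\tau_{\rho j}}{\pi_i\pi_j},\qquad
V_2=\sum_i\frac{1-\pi_i}{\pi_i}V(\hat\tau_{\rho i}),\qquad
V_3=\sum_iV(\hat\tau_{\rho i}).
\]
The H\'ajek variance estimator is $\VH(\hat\tau_\rho)=\hat V_{HAJ,A}+\hat V_B$, where
\begin{align*}
\hat V_{HAJ,A}&=\min_{c\in\mathbb R}\sum_iI_i(1-\pi_i)\Big(\frac{\hat\tau_{\rho i}}{\pi_i}-c\Big)^2,\\
\hat V_B&=\sum_i\frac{I_i}{\pi_i\,n_i(n_i-1)}\sum_{k=1}^{n_i}\Big\{\frac{\rho(x_{ik})}{f_i(x_{ik})}-\hat\tau_{\rho i}\Big\}^2.
\end{align*}
The minimum is attained at the weighted mean, which gives the formula used in CBD. Since a sample variance is unbiased, $E\hat V_B=V_3$.

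\subsection{Plug-in estimation}

\noindent Let $\bm\rho:\mathcal F\to\mathbb R^Q$ have total $\bm\tau$ and HT estimator $\hat{\bm\tau}$. The parameter $\theta=g(\bm\tau)$ is estimated by $\hat\theta=g(\hat{\bm\tau})$. The linearized variable and its estimate are
\[
l(x)=\bm g'(\bm\tau)^\top\bm\rho(x),\qquad \hat l(x)=\bm g'(\hat{\bm\tau})^\top\bm\rho(x).
\]
We write $\VH(\hat\theta)$ for the H\'ajek estimator computed with $\hat l$ in place of $\rho$.

\section{Assumptions}

\noindent All the constants below are positive, finite and independent of $n$.

\subsection{First-stage sampling design}

\begin{itemize}
\item[FS1:] $n/N\le f_0<1$, and $c_I\le N\pi_i/n\le C_I$ for all $i$.
\end{itemize}
Let $p_r$ be the rejective design with inclusion probabilities $\pi_i$. For suitable $\alpha_i\in[0,1]$, it is given on the sets $s$ of size $n$ by
\begin{equation}\label{eq:rej}
p_r(s)\ \propto\ \prod_{i\in s}\alpha_i\prod_{i\notin s}(1-\alpha_i).
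\end{equation}
We shall not need to compare $\alpha_i$ with $\pi_i$. The chi-square distance from $p$ to $p_r$ is denoted by
\[
\varepsilon^2=d_2(p,p_r)=\sum_{s:\,p_r(s)>0}\frac{\{p(s)-p_r(s)\}^2}{p_r(s)}.
\]

\subsection{Second-stage sampling design}

\begin{itemize}
\item[SS1:] For all $i$ and all $x\in u_i$, we have $n_i\ge2$, $\phi_1\le NA_i\le\Phi_1$ and $c_1\le A_if_i(x)\le C_1$.
\end{itemize}

\subsection{Assumptions on the variable and on the functional}

\begin{itemize}
\item[VA1:] $\int_{\mathcal F}\rho(x)^4\,\mathrm dx\le M_1$.
\item[VA2:] $\liminf nV(\hat\tau_\rho)>0$.
\item[PI1:] $g(t\mathbf a)=g(\mathbf a)$ for all $t>0$ and all $\mathbf a$.
\item[PI2:] The values of $\bm\rho$, and hence $\bm\tau$, lie in a convex compact set $\mathcal C$ on which $g$ is differentiable with Lipschitz gradient $\bm g'$.
\end{itemize}
Each of our assumptions is implied by the one with the same label in CBD. We do not require the $n_i$ to be comparable, nor $\tau_\rho$ to stay away from zero. The latter point is useful, because $l$ has total zero. In (VA2), CBD bound the smaller quantity $nV_1$ from below.

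\section{High-entropy sampling designs}

\noindent Propositions \ref{p1}, \ref{p2} and \ref{p3} contain Propositions 6, 7 and 8 of CBD, respectively. Each rate given below replaces an $o(1)$ in their statement.

\subsection{Estimators of totals}

\begin{prop}\label{p1}
Let $p=p_r$, and assume (FS1), (SS1) and (VA1). Then
\begin{equation}\label{eq:p1}
E\big[n\{\hat V_{HAJ,A}-V_1-V_2\}\big]^2=O(n^{-1}),\qquad
E\big[n\{\VH(\hat\tau_\rho)-V(\hat\tau_\rho)\}\big]^2=O(n^{-1}).
\end{equation}
Under the further assumption (VA2),
\begin{equation}\label{eq:clt}
\frac{\hat\tau_\rho-\tau_\rho}{\sqrt{V(\hat\tau_\rho)}}\longrightarrow_{\mathcal L}\mathcal N(0,1),\qquad
\frac{\VH(\hat\tau_\rho)}{V(\hat\tau_\rho)}\longrightarrow_{Pr}1.
\end{equation}
\end{prop}

\noindent The exchange is constructed in Appendix \ref{app:prelim}, and Proposition \ref{p1} is deduced in Appendix \ref{app:p1}. The key point is that, after scaling, the H\'ajek estimator and the conditional mean square of the change caused by the exchange concentrate around the same number. Other designs are then handled by the Cauchy--Schwarz inequality, in Appendix \ref{app:p2}.

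\begin{prop}\label{p2}
Assume (FS1), (SS1), (VA1) and $\varepsilon\to0$. Then $nV(\hat\tau_\rho)=O(1)$ and
\begin{equation}\label{eq:p2}
E\big[n\,|\VH(\hat\tau_\rho)-V(\hat\tau_\rho)|\big]=O(n^{-1/2}+\varepsilon).
\end{equation}
Under the further assumption (VA2), both limits in \eqref{eq:clt} hold.
\end{prop}

\subsection{Plug-in estimators}

\begin{prop}\label{p3}
Assume (FS1), (SS1), (PI1), (PI2) and $\varepsilon\to0$. Then
\begin{equation}\label{eq:p3}
n\,|V(\hat\theta)-V(\hat\tau_l)|+E\big[n\,|\VH(\hat\theta)-V(\hat\theta)|\big]=O(n^{-1/2}+\varepsilon^{1/2}).
\end{equation}
If also $\liminf nV(\hat\theta)>0$, or equivalently $\liminf nV(\hat\tau_l)>0$, then
\[
\frac{\hat\theta-\theta}{\sqrt{V(\hat\theta)}}\longrightarrow_{\mathcal L}\mathcal N(0,1),\qquad
\frac{\VH(\hat\theta)}{V(\hat\theta)}\longrightarrow_{Pr}1.
\]
\end{prop}

\noindent CBD impose the lower bound on the first-stage component of the variance, which implies our condition. Proposition \ref{p3} is proved in Appendix \ref{app:p3}.

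\section{Conclusion}

\noindent The argument uses only one property of rejective sampling: the probability of a pair of samples of size $n$ depends only on their union and their intersection. The second stage needs no limit theorem of its own, since the measurements are exchanged together with the PSUs. Appendices \ref{app:prelim}--\ref{app:p3} form the complete proof. CBD also give consistency results for general designs under assumed correlation bounds. These are not needed for the main theorem, and we derive them for completeness in Appendix \ref{app:general}.

\appendix

\section{Preliminary results}\label{app:prelim}

\noindent The letter $C$ denotes constants independent of $n$. We call \emph{marks} any independent random variables $Y_1,\dots,Y_N$ that are independent of $S$.

\subsection{Reduction to a sum of marks}

\noindent For $x\in u_i$, let $\kappa(x)=n/\{\pi_if_i(x)\}$. By (FS1) and (SS1),
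\begin{equation}\label{eq:kappa}
\phi_1/(C_IC_1)\le\kappa(x)\le\Phi_1/(c_Ic_1).
\end{equation}
Put $\xi_{ik}=\kappa(x_{ik})\rho(x_{ik})$, and define the marks
\begin{equation}\label{eq:marks}
Y_i=\frac1{n_i}\sum_k\xi_{ik}=\frac{n\hat\tau_{\rho i}}{\pi_i},\qquad
U_i=\frac{\pi_i}{n_i(n_i-1)}\sum_k(\xi_{ik}-Y_i)^2.
\end{equation}
Then $n\hat\tau_\rho=\sum_iI_iY_i$, $n^2\hat V_B=\sum_iI_iU_i$ and $EU_i=\pi_iV(Y_i)$. Both $Y_i^2$ and $U_i$ are at most $n_i^{-1}\sum_k\xi_{ik}^2$. By Jensen's inequality and (VA1),
\begin{equation}\label{eq:four}
\sum_i\pi_i\,E(Y_i^4+U_i^2)\le2\sum_i\pi_iE\xi_{i1}^4=2n\int_{\mathcal F}\kappa^3\rho^4=O(n).
\end{equation}
As $\sum_i\pi_i=n$, it follows that $\sum_i\pi_iE|Y_i|^k=O(n)$ for $0\le k\le4$. Finally, the fixed sample size and (FS1) give
\begin{equation}\label{eq:d}
\hat d:=\sum_iI_i(1-\pi_i)=\sum_i(1-I_i)\pi_i\ge c_I(1-f_0)\,n.
\end{equation}
The same lower bound holds for $d:=E\hat d=\sum_i\pi_i(1-\pi_i)$.

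\subsection{The exchange}

\noindent In this subsection, $S$ is rejective and the $Y_i$ are arbitrary integrable marks. Let
\[
W=\sum_iI_iY_i-\sum_i\pi_iEY_i,
\]
and let $(S',Y')$ be an independent copy of $(S,Y)$. Primes always refer to this copy. Draw $a$ uniformly from $S$. If $a\in S'$, set $b=a$. Otherwise, draw $b$ uniformly from $S'\setminus S$. Let
\[
\delta=Y_a-Y'_b.
\]

\begin{lemma}\label{l1}
The pairs $(W,\delta)$ and $(W-\delta,-\delta)$ have the same law, and
\begin{equation}\label{eq:delta}
E|\delta|^k\le\frac{2^k}{n}\sum_i\pi_iE|Y_i|^k\qquad(k\ge1).
\end{equation}
For every function $F$ such that $\delta F(W)$ is integrable,
\begin{equation}\label{eq:stein}
E\{WF(W)\}=\frac n2\,E\big[\delta\{F(W)-F(W-\delta)\}\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $K=|S\setminus S'|=|S'\setminus S|$. Given $(S,Y,S',Y')$, the pair $(a,b)$ equals $(i,j)$ with probability
\begin{equation}\label{eq:ab}
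\frac1n\quad\text{if } i=j\in S\cap S',\qquad\qquad
\frac1{nK}\quad\text{if } i\in S\setminus S',\ j\in S'\setminus S.
\end{equation}
Thus $a$ is uniform on $S$ and $b$ is uniform on $S'$. This gives \eqref{eq:delta}. It also gives $E(\delta\mid S,Y,S',Y')=(W-W')/n$, and hence $E(\delta\mid S,Y)=W/n$.

Now exchange $(I_k,Y_k)$ with $(I'_k,Y'_k)$ for $k\in\{a,b\}$, and then exchange $a$ with $b$. This acts as an involution on the values of $(S,S',a,b)$. It preserves the two sample sizes, $S\cap S'$ and $S\cup S'$. It therefore preserves $p_r(S)p_r(S')$, by \eqref{eq:rej}, and the probability \eqref{eq:ab}. Given $(S,S',a,b)$, it only swaps some marks with their independent copies. The joint law of all the variables is thus unchanged, while $(W,\delta)$ becomes $(W-\delta,-\delta)$.

Consequently, $E\{WF(W)\}=nE\{\delta F(W)\}=-nE\{\delta F(W-\delta)\}$. Averaging the last two expressions gives \eqref{eq:stein}.
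\end{proof}

\begin{lemma}\label{l2}
We have
\[
EW^2\le2\sum_i\pi_iEY_i^2,\qquad EW^4\le36\,n\sum_i\pi_iEY_i^4.
\]
If the $X'_i$ are marks for $S'$, with $(S',X')$ independent of $(S,Y)$, then
\[
V\Big(\sum_iI_iI'_iY_iX'_i\Big)\le4\sum_i\pi_i\,E(Y_i^2)\,E(X_i'^2).
\]
\end{lemma}

\begin{proof}
In each inequality, we may assume that the right-hand side is finite. With $F(w)=w$, equation \eqref{eq:stein} reads $EW^2=\frac n2E\delta^2$. With $F(w)=w^3$, the inequality $x^2+xy+y^2\le\frac32(x^2+y^2)$ and the symmetry in Lemma \ref{l1} give
\[
EW^4\le\tfrac{3n}2E(\delta^2W^2)\le\tfrac{3n}2(E\delta^4\,EW^4)^{1/2}.
\]
The first two bounds now follow from \eqref{eq:delta}. For the third, condition on $(S',X')$. Apply the first bound to the conditional variance, and then to the conditional mean $\sum_iI'_iX'_i\,\pi_iEY_i$.
\end{proof}

\section{Proof of Proposition \ref{p1}}\label{app:p1}

\noindent We use the marks \eqref{eq:marks}, so that $W=n(\hat\tau_\rho-\tau_\rho)$. Subtracting one constant from all the $Y_i$ changes none of $W$, $\delta$, $V(Y_i)$ and $\hat V_{HAJ,A}$. We subtract $d^{-1}\sum_i\pi_i(1-\pi_i)EY_i$, and leave the $U_i$ as they are. This constant is $O(1)$ by \eqref{eq:four} and \eqref{eq:d}. Hence \eqref{eq:four} remains true, and now
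\begin{equation}\label{eq:centre}
\sum_i\pi_i(1-\pi_i)EY_i=0.
\end{equation}
We compare both the estimated variance and the true variance with
\[
h=\sum_i\big\{\pi_iEY_i^2-\pi_i^2(EY_i)^2\big\}.
\]

\paragraph{The estimated variance.} By definition,
\[
n^2\VH(\hat\tau_\rho)=\sum_iI_i\big\{(1-\pi_i)Y_i^2+U_i\big\}-\frac1{\hat d}\Big\{\sum_iI_i(1-\pi_i)Y_i\Big\}^2.
\]
The first sum has mean $h$, because $EU_i=\pi_iV(Y_i)$. Its variance is $O(n)$ by Lemma \ref{l2} and \eqref{eq:four}. The second sum is centered by \eqref{eq:centre}, so its fourth moment is $O(n^2)$ by the same lemma. In view of \eqref{eq:d},
\begin{equation}\label{eq:est}
E\{n^2\VH(\hat\tau_\rho)-h\}^2=O(n).
\end{equation}

\paragraph{The true variance.} Let $T=\frac n2E(\delta^2\mid S,Y,S',Y')$. By \eqref{eq:stein}, $ET=EW^2=n^2V(\hat\tau_\rho)$. Expanding $\delta^2$ and using \eqref{eq:ab}, we find
\[
T=\frac12\sum_iI_iY_i^2+\frac12\sum_iI'_iY_i'^2-\sum_iI_iI'_iY_iY'_i-\frac{BB'}K,
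\]
where $B=\sum_{i\in S\setminus S'}Y_i$, $B'=\sum_{j\in S'\setminus S}Y'_j$ and $0/0=0$. The first three terms together have mean $h$, and variance $O(n)$ by Lemma \ref{l2}.

For the last term, write $B=\sum_iI_iY_i-\sum_iI_iI'_iY_i$ and $K=n-\sum_iI_iI'_i$. Their means are $0$, by \eqref{eq:centre}, and $d$. Their variances are $O(n)$ by Lemma \ref{l2}. Let $G=\sum_iI_iY_i^2$. The Cauchy--Schwarz inequality gives $B^2/K\le G$ and $EG^2\le n\sum_i\pi_iEY_i^4=O(n^2)$. Therefore
\[
d\,E\frac{B^2}K=EB^2+E\Big\{(d-K)\frac{B^2}K\Big\}\le EB^2+\{V(K)\,EG^2\}^{1/2}=O(n^{3/2}).
\]
Since $2|BB'|\le B^2+B'^2$, symmetry and \eqref{eq:d} yield $E(|BB'|/K)\le E(B^2/K)=O(n^{1/2})$. Thus $E|T-h|=O(n^{1/2})$, and so
\begin{equation}\label{eq:T}
|n^2V(\hat\tau_\rho)-h|=O(n^{1/2}),\qquad E|T-ET|=O(n^{1/2}).
\end{equation}
Together with \eqref{eq:est}, this proves the second bound in \eqref{eq:p1}. The first follows by subtraction, since $n^2\hat V_B=\sum_iI_iU_i$ has mean $n^2V_3$ and variance $O(n)$.

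\paragraph{The normal limit.} Let $Z=W/\sqrt n$, $\sigma^2=EZ^2=ET/n$ and $\psi(t)=Ee^{\ii tZ}$. Apply \eqref{eq:stein} to $F(w)=e^{\ii tw/\sqrt n}$, for which $|F(W)-F(W-\delta)-\delta F'(W)|\le t^2\delta^2/(2n)$. As $\psi'(t)=\ii n^{-1/2}E\{WF(W)\}$, we obtain
\[
\Big|\psi'(t)+\frac tn\,E(Te^{\ii tZ})\Big|\le\frac{t^2E|\delta|^3}{4\sqrt n}.
\]
Here $E|\delta|^3=O(1)$ by \eqref{eq:delta}. Replacing $T$ by $ET$ and using \eqref{eq:T}, we get $|\psi'(t)+\sigma^2t\psi(t)|\le C(|t|+t^2)/\sqrt n$. Hence
\begin{equation}\label{eq:cf}
\big|\psi(t)-e^{-\sigma^2t^2/2}\big|
=\Big|\int_0^te^{-\sigma^2(t^2-s^2)/2}\{\psi'(s)+\sigma^2s\psi(s)\}\,\mathrm ds\Big|
\le\frac{C(t^2+|t|^3)}{\sqrt n}.
\end{equation}
Under (VA2), $\sigma^2=nV(\hat\tau_\rho)$ is eventually bounded away from zero. Then $\psi(t/\sigma)\to e^{-t^2/2}$ for every $t$, and L\'evy's continuity theorem gives the first limit in \eqref{eq:clt}. The second follows from \eqref{eq:p1} and Markov's inequality. \qed

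\section{Proof of Proposition \ref{p2}}\label{app:p2}

\noindent We use the Cauchy--Schwarz inequality that underlies the coupling of \citet{CV20}, but apply it directly to expectations. Write $E$ and $E_r$ for expectation under $p$ and $p_r$.

All the $\alpha_i$ are positive, and $\alpha_i=1$ forces $\pi_i=1$. Hence $p(s)>0$ implies $p_r(s)>0$. The points have the same law under both designs, so the likelihood ratio of the whole survey is $L=p(S)/p_r(S)$, and $E_r(L-1)^2=\varepsilon^2$. Any statistic $H$ therefore satisfies
\begin{equation}\label{eq:transfer}
|EH-E_rH|=|E_r\{(L-1)H\}|\le\varepsilon\,(E_r|H|^2)^{1/2}.
\end{equation}
The variable $Z=\sqrt n(\hat\tau_\rho-\tau_\rho)$ is centered under both designs. Let $\sigma^2=E_rZ^2$ and $\sigma_p^2=EZ^2=nV(\hat\tau_\rho)$. By Lemma \ref{l2}, $E_rZ^4=O(1)$. We apply \eqref{eq:transfer} three times.
\begin{itemize}
\item The choice $H=Z^2$ gives $\sigma_p^2=\sigma^2+O(\varepsilon)=O(1)$.
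\item The choice $H=|n\VH(\hat\tau_\rho)-\sigma^2|$ gives $EH=O(n^{-1/2})$, by \eqref{eq:p1}. With the first point, this proves \eqref{eq:p2}.
\item Under (VA2), the choice $H=e^{\ii tZ/\sigma_p}$ and \eqref{eq:cf} give $EH=e^{-\sigma^2t^2/(2\sigma_p^2)}+o(1)\to e^{-t^2/2}$.
\end{itemize}
The limits \eqref{eq:clt} follow as before. \qed

\section{Proof of Proposition \ref{p3}}\label{app:p3}

\noindent Following CBD, we normalize by the HT estimator $\hat A$ of the area, which corresponds to $\rho=1$. By \eqref{eq:kappa}, $\hat A$ lies between two positive constants. The vector $\hat{\bm\mu}=\hat{\bm\tau}/\hat A$ is a weighted mean of values of $\bm\rho$, so it belongs to $\mathcal C$. Let
\[
\eta=\|\hat{\bm\tau}-\bm\tau\|+|\hat A-1|.
\]
Then $\eta\le C$. Lemma \ref{l2}, applied to $1$ and to each coordinate of $\bm\rho$, gives $E_r\eta^4=O(n^{-2})$. Since $\eta^8\le C\eta^4$, inequality \eqref{eq:transfer} yields
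\begin{equation}\label{eq:eta}
E\eta=O(n^{-1/2}),\qquad E\eta^4=O(n^{-2}+\varepsilon n^{-1}).
\end{equation}
Also $\|\hat{\bm\mu}-\bm\tau\|\le C\eta$, because $\hat{\bm\mu}-\bm\tau=\hat{\bm\tau}-\bm\tau+(1-\hat A)\hat{\bm\mu}$.

\paragraph{The estimator.} By (PI1), $\hat\theta=g(\hat{\bm\mu})$ and $\tau_l=\bm g'(\bm\tau)^\top\bm\tau=0$. Thus $\hat\tau_l=\hat A\,\bm g'(\bm\tau)^\top(\hat{\bm\mu}-\bm\tau)$, and the remainder $R=\hat\theta-\theta-\hat\tau_l$ equals
\[
\big\{g(\hat{\bm\mu})-g(\bm\tau)-\bm g'(\bm\tau)^\top(\hat{\bm\mu}-\bm\tau)\big\}+(1-\hat A)\,\bm g'(\bm\tau)^\top(\hat{\bm\mu}-\bm\tau).
\]
By (PI2),
\begin{equation}\label{eq:R}
|R|\le C\eta^2,
\end{equation}
so that $nER^2=O(n^{-1}+\varepsilon)$. The standard deviations of $\hat\theta$ and $\hat\tau_l$ differ by at most $(ER^2)^{1/2}$. As $l$ is bounded, Proposition \ref{p2} applies to it, and $nV(\hat\tau_l)=O(1)$. This bounds the first term in \eqref{eq:p3}.

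\paragraph{The variance estimator.} For a fixed sample, $q(v)=n\VH(\hat\tau_v)$ is a quadratic form in the function $v$. By \eqref{eq:kappa} and \eqref{eq:marks}, $|q(v)|\le C\|v\|_\infty^2$, where $\|\cdot\|_\infty$ is the supremum norm. By (PI1), $\hat l=\hat A^{-1}\bm g'(\hat{\bm\mu})^\top\bm\rho$, and so $\|\hat l-l\|_\infty\le C\eta$. Polarization gives
\begin{equation}\label{eq:q}
|q(\hat l)-q(l)|\le C\,\|\hat l-l\|_\infty\|\hat l+l\|_\infty\le C\eta.
\end{equation}
Combining \eqref{eq:q}, \eqref{eq:eta} and \eqref{eq:p2} for $l$ completes the proof of \eqref{eq:p3}.

Under the lower bound on the variance, $\hat\tau_l/\sqrt{V(\hat\tau_l)}$ is asymptotically standard normal by Proposition \ref{p2}. Moreover, $V(\hat\theta)/V(\hat\tau_l)\to1$ and $\sqrt nR\to_{Pr}0$. This gives the first limit, and the second follows from \eqref{eq:p3}. \qed

\section{Complement: consistency under general designs}\label{app:general}

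\noindent Nothing above depends on this appendix. Let $\nu=n/N$, $n_0=N^{-1}\sum_in_i$ and $\pi_{ij}=E(I_iI_j)$. The two remaining design assumptions of CBD can be written as follows.
\begin{itemize}
\item[FS2:] $|E\prod_{i\in J}(I_i-\pi_i)|\le C\nu^mn^{-\lfloor m/2\rfloor}$ for every set $J$ of $m\le4$ PSUs.
\item[FS3:] $\pi_{ij}\ge c\,\nu^2$ for all $i\ne j$ and some constant $c>0$.
\end{itemize}
With $\gamma_{ij}=\Delta_{ij}/\pi_{ij}$ and the marks \eqref{eq:marks}, the HT and Yates--Grundy variance estimators have the form $\hat V=\hat V_A+\hat V_B$, where $n^2\hat V_A$ equals, respectively,
\begin{equation}\label{eq:htyg}
\sum_iI_i(1-\pi_i)Y_i^2+\sum_{i\ne j}\gamma_{ij}I_iI_jY_iY_j
\qquad\text{and}\qquad
\sum_{i\ne j}\gamma_{ij}I_iI_j(Y_iY_j-Y_i^2).
\end{equation}
Propositions 1--5 of CBD follow from the next statement and Markov's inequality.

\begin{prop}
Assume (FS1), (FS2), (SS1), (VA1), and $n_i\ge\lambda_1n_0$ for some constant $\lambda_1>0$. Then $nV_1$, $nn_0V_2$ and $Nn_0V_3$ are bounded, and $E[Nn_0(\hat V_B-V_3)]^2=O(n^{-1})$. If (FS3) also holds, both estimators satisfy $E[n(\hat V_A-V_1-V_2)]^2=O(n^{-1})$. Under the same design assumptions, (PI1) and (PI2) imply $ER^2=O(n^{-2})$ and $E[n|\hat V(\hat\theta)-V(\hat\tau_l)|]=O(n^{-1/2})$.
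\end{prop}

\begin{proof}
For arbitrary marks, (FS1) and (FS2) give
\begin{equation}\label{eq:gen2}
V\Big(\sum_iI_iY_i\Big)\le\sum_i\pi_iEY_i^2+\frac{Cn}{N^2}\Big(\sum_i|EY_i|\Big)^2\le C\sum_i\pi_iEY_i^2.
\end{equation}
Hence $V_1\le V(\hat\tau_\rho)=O(n^{-1})$. Next, $n^2(V_2+V_3)=\sum_i\pi_iV(\xi_{i1})/n_i=O(n/n_0)$, and $V_3\le C\nu(V_2+V_3)$. Since $EU_i^2\le C(\nu/n_0)^2E\xi_{i1}^4$, the bound for $\hat V_B$ also follows from \eqref{eq:gen2}.

For $k\in\{0,1,2\}$, put $Z_i^{(k)}=I_iY_i^k-\pi_iEY_i^k$. We claim that
\begin{equation}\label{eq:gen4}
\sum_{i_1,\dots,i_4}\Big|E\prod_{t=1}^4Z_{i_t}^{(k_t)}\Big|=O(n^2)\qquad\text{if }k_1+\dots+k_4=4.
\end{equation}
Let $m_i=(1+EY_i^4)^{1/4}$, so that $\sum_im_i^k=O(N)$ for $k\le4$. In a given term, let $P_i$ be the product of the factors with index $i$, and let $k(i)$ be the sum of their exponents $k_t$. The $P_i$ are independent given $S$. Considering the two values of $I_i$ and using H\"older's inequality, we find
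\[
E(P_i\mid S)=EP_i+\beta_i(I_i-\pi_i),\qquad |\beta_i|\le Cm_i^{k(i)},\qquad |EP_i|\le C\nu m_i^{k(i)}.
\]
Moreover, $EP_i=0$ if $i$ occurs only once. Suppose that $r$ distinct indices occur, $s$ of them once. After multiplying out, (FS2) bounds the term by $C\nu^rn^{-\lfloor s/2\rfloor}\prod_im_i^{k(i)}$. Such terms sum to $O(n^{r-\lfloor s/2\rfloor})$. This proves \eqref{eq:gen4}, since $r=3$ forces $s=2$ and $r=4$ forces $s=4$.

Both expressions in \eqref{eq:htyg} have mean $\sum_{i,j}\Delta_{ij}E(Y_iY_j)=n^2(V_1+V_2)$; for the second, we use $\sum_j\Delta_{ij}=0$. Under (FS3), $|\gamma_{ij}|\le C/n$ for $i\ne j$. Substitute $I_iY_i^k=Z_i^{(k)}+\pi_iEY_i^k$ in \eqref{eq:htyg}. The part that is quadratic in the $Z_i^{(k)}$ has second moment $O(1)$ by \eqref{eq:gen4}. The linear part has bounded coefficients, and so has variance $O(n)$ by \eqref{eq:gen2}. This gives the bound for $\hat V_A$.

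Finally, \eqref{eq:gen4} gives $E\eta^4=O(n^{-2})$. Both quadratic forms $q(v)=n\hat V(\hat\tau_v)$ satisfy $|q(v)|\le C\|v\|_\infty^2$. The last two claims therefore follow from the pointwise bounds \eqref{eq:R} and \eqref{eq:q}.
\end{proof}

\end{document}
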